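\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\loss}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Tr}{Tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Learning Dynamics of Self-Supervised Models\\ from a Symmetry of the Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-Supervised Learning (SSL) produces representations without labels, and for linear networks its training can be described exactly. Esser, Mukherjee and Ghoshdastidar showed that the output of a two-layer linear SSL model with orthogonality constraints obeys a cubic differential equation in which the width does not appear. We give a simpler proof of this theorem. Once the SSL loss is replaced by an arbitrary loss, the two layers become interchangeable, and the equation is the sum of a one-line identity and its mirror image. We also simplify the two accompanying theorems. The comparison between linear and non-linear networks follows from one moment computation, with a sharper bound. Convergence for scalar embeddings follows from a logistic equation, which also identifies the initialisations that must be excluded. All arguments are elementary and self-contained.
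\end{abstract}

\section{Introduction}

In Self-Supervised Learning (SSL), labels are replaced by information about which inputs should have similar representations. The objective alone does not say which representation training will find, and so one studies the learning dynamics. These are first given as equations for the weights, whose number grows with the width of the network. It is much more useful to have a closed equation for the representation itself. \citet{Esser2023} obtained such an equation for two-layer linear networks with orthogonality constraints. It is the main theorem of their paper, and their other two theorems relate the linear model to non-linear ones and describe its limit.\footnote{Theorem numbers and comparisons of proofs refer to the arXiv version of September 2023. Our three theorems are numbered to match.}

\emph{We show that this equation comes from a single identity, applied once to each layer, and that the SSL loss plays no role until the last substitution.} We first fix the objectives.

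\paragraph{Contrastive and Non-Contrastive Learning.}
Take anchors $x_i\in\R^d$ with positive samples $x_i^+$ and negative samples $x_i^-$. For an embedding $u:\R^d\to\R^z$, the two losses of interest are
\begin{equation}\label{eq:losses}
\sum_{i=1}^n u(x_i)^\top\big(u(x_i^-)-u(x_i^+)\big)
\qquad\text{and}\qquad
-\sum_{i=1}^n u(x_i)^\top u(x_i^+).
\end{equation}

\paragraph{Contributions.}
We reprove the three theorems of \citet{Esser2023} without using any result of that paper.
\begin{itemize}
\item We derive the exact dynamics for all dimensions, widths and admissible initialisations (Theorem~\ref{th:dynamics}, the main theorem). The original proof is also a direct calculation with the product rule. It differentiates a quartic trace in each layer, expands the resulting products of weights, inserts a resolution of the identity, evaluates on each eigenvector, and reassembles a matrix equation. We compute one product of three factors and obtain the rest by symmetry. The result holds for every smooth loss.
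\item We compare linear and non-linear networks at initialisation (Theorem~\ref{th:nonlinear}). The original proof rests on a lemma about the largest entry of a random orthogonal matrix, proved with two tail estimates and two union bounds. We replace it by one use of Markov's inequality, and the factor $d\log^2h$ improves to $d+\log^2h$.
\item We find the limit of scalar embeddings (Theorem~\ref{th:convergence}), treating positive and negative eigenvalues in one argument. The original statement needs a condition on the initialisation, which we supply.
\end{itemize}
The appendix contains the three proofs in full.

\paragraph{Related works.}
The closest work is \citet{Esser2023}, to whom the model, the flow and the cubic equation are due. The projected gradient is the Grassmannian formula of \citet{Edelman1998}. \citet{Anil2024} continue this line for non-linear networks with a constrained output layer.

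The tools we use are known from other settings. Differentiating the product of the layers while leaving the loss unspecified is the approach of \citet{Arora2018} to unconstrained linear networks, where a balanced initialisation closes the equation. \citet{Marcotte2026} and \citet{Tao2026} study when such closure occurs. The overlap of one moving orthonormal frame with a fixed frame is used for multi-index models by \citet{Bietti2023}, and \citet{Simsek2024} derive overlap dynamics for a moving unit vector. Our key identity is a computation of this kind, and our observation is that using it twice gives the whole theorem. Solving a principal component flow through a matrix exponential is classical for Oja's flow \citep{Yan1994}, and we borrow that idea for Theorem~\ref{th:convergence}. The Gaussian computation of moments on the sphere, used for Theorem~\ref{th:nonlinear}, is standard.

\paragraph{Notation.}
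We write $I_m$ for the identity of size $m$, $e_j$ for the standard basis vectors and $\norm{\cdot}$ for the Euclidean norm. Matrix gradients refer to the Frobenius inner product. A ring, as in $\mathring q$, marks a time derivative. Activations act on each coordinate, and logarithms are natural.

\section{SSL Models with Orthonormal Layers}

The networks have hidden width $h\ge\max\{d,z\}$ and weights $W_1\in\R^{h\times d}$, $W_2\in\R^{h\times z}$ subject to
\begin{equation}\label{eq:constraints}
W_1^\top W_1=I_d,\qquad W_2^\top W_2=I_z.
\end{equation}
The linear model is $u(x)=W_2^\top W_1x$, and the model with activation $\phi$ is $u^\phi(x)=W_2^\top\phi(W_1x)$.

\subsection{Wide Models Start Close to Linear}

When $h$ is large, a random $W_1$ has short rows, so $\phi$ is evaluated only near zero. This is the reason for studying the linear model.

\begin{theorem}[\textbf{Linearisation at Initialisation}]\label{th:nonlinear}
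Suppose $\phi(0)=0$, $\phi'(0)=1$ and $|\phi''|\le c$. Let $W_1$ be uniformly distributed subject to \eqref{eq:constraints}, and let $k\ge2$ be an integer. With probability at least $1-e^{-k}$, for all $x$ and all $W_2$ satisfying \eqref{eq:constraints},
\begin{equation}\label{eq:nonlinear}
\norm{u^\phi(x)-u(x)}\le \frac e2\,c\norm{x}^2\,\frac{d+2k}{\sqrt h}.
\end{equation}
\end{theorem}

For $h\ge3$, choose $k=\lceil\log^2h\rceil$. Then $d+2k\le5d\log^2h$, and with probability at least $1-e^{-\log^2h}$ we recover the bound of \citet{Esser2023},
\[
\norm{u^\phi(x)-u(x)}\le Kc\norm{x}^2d\sqrt{\frac{\log^4h}{h}},\qquad K=7.
\]
As in their work, a local assumption suffices for large $h$. If $|\phi''|\le c$ only on $[-\rho,\rho]$, the proof gives \eqref{eq:nonlinear} for all $x$ with $e\norm{x}^2(d+2k)/\sqrt h\le\rho^2$.

\section{Dynamics of the Linear Model}

For the linear model, both losses in \eqref{eq:losses} have the form
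\begin{equation}\label{eq:trace}
\loss=\Tr\big(W_2^\top W_1CW_1^\top W_2\big),
\end{equation}
where $C$ is the symmetric part of $\sum_i x_i(x_i^--x_i^+)^\top$ or of $-\sum_i x_i(x_i^+)^\top$, respectively. From now on $C$ is any symmetric matrix. Write $C=V\Lambda V^\top$, with $V=[v_1,\dots,v_d]$ orthogonal and $\Lambda$ diagonal with entries $\lambda_1\le\dots\le\lambda_d$. The quantity to be tracked is
\[
q:=[u(v_1),\dots,u(v_d)]^\top=(W_1V)^\top W_2\in\R^{d\times z}.
\]
It determines the output at every input through $u(x)=q^\top V^\top x$, and the loss \eqref{eq:trace} equals $\Tr(q^\top\Lambda q)$.

\begin{definition}[Constrained Gradient Flow]\label{def:flow}
Let $\loss=f(q)$ with $f:\R^{d\times z}\to\R$ twice continuously differentiable. The weights start from any pair satisfying \eqref{eq:constraints} and follow
\begin{equation}\label{eq:flow}
\mathring W_i=-(I_h-W_iW_i^\top)\nabla_{W_i}\loss,\qquad i=1,2.
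\end{equation}
\end{definition}

For the loss \eqref{eq:trace}, this is exactly the Grassmannian flow of \citet{Esser2023}. On the compact manifold \eqref{eq:constraints} it satisfies $W_i^\top\mathring W_i=0$, so the vector field is tangent to that manifold. The solution therefore exists for all time and keeps the constraints.

\subsection{Derivation by Symmetry}

The trace loss treats the layers differently, because $C$ acts on the input side only. The class of all losses $f(q)$ has no such asymmetry: exchanging $W_1V$ and $W_2$ just transposes $q$. In this class it is enough to compute the effect of one layer.

\begin{theorem}[\textbf{Exact Dynamics of the Representation}]\label{th:dynamics}
Under the flow of Definition~\ref{def:flow}, with $G=\nabla f(q)$,
\begin{equation}\label{eq:general}
\mathring q=-(I_d-qq^\top)\,G-G\,(I_z-q^\top q).
\end{equation}
In particular, for the SSL loss \eqref{eq:trace},
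\begin{equation}\label{eq:ssl}
\mathring q=-2\big[2\Lambda q-\Lambda qq^\top q-qq^\top\Lambda q\big].
\end{equation}
\end{theorem}

\begin{remark}[\textbf{Why the width disappears}]
Under \eqref{eq:flow}, a layer moves only perpendicularly to its own column space. Its effect on $q$ is governed by the Gram matrix of the other layer's columns after that space has been projected out. By Pythagoras, this Gram matrix is $I_d-qq^\top$ when $W_2$ moves and $I_z-q^\top q$ when $W_1$ moves. Neither involves $h$.
\end{remark}

\subsection{Limit of Scalar Embeddings}

When $z=1$, $q$ is a vector with $\norm q\le1$, and \eqref{eq:ssl} reads
\begin{equation}\label{eq:scalar}
\tfrac12\mathring q=-(1-q^\top q)\Lambda q-(I_d-qq^\top)\Lambda q.
\end{equation}
The origin is stationary. Elsewhere, we can find the limits of the direction and of the length of $q$ in turn.

\begin{theorem}[\textbf{Convergence for $z=1$}]\label{th:convergence}
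Let $z=1$ and $q(0)\ne0$. Put $\mu=\min\{\lambda_j:q_j(0)\ne0\}$, and let $w$ be the normalised projection of $q(0)$ onto the $\mu$-eigenspace of $\Lambda$. Then $q/\norm q\to w$ as $t\to\infty$. Moreover:
\begin{itemize}
\item if $\mu>0$ and $\norm{q(0)}<1$, then $q\to0$;
\item if $\mu<0$ or $\norm{q(0)}=1$, then $q\to w$.
\end{itemize}
\end{theorem}

\begin{remark}[\textbf{The role of the initialisation}]
Suppose $h>d$ and the layers are initialised independently and uniformly. Then $q(0)$ is distributed as $d$ coordinates of a uniform unit vector in $\R^h$, so almost surely $\norm{q(0)}<1$ and $\mu=\lambda_1$. This gives the two cases of \citet{Esser2023}. If all eigenvalues are positive, then $q\to0$. If one is negative, then $q$ tends to a unit eigenvector for $\lambda_1$, which is $\pm e_1$ when $\lambda_1$ is simple. Some condition on $q(0)$ is unavoidable, since every $\pm e_j$ is a stationary point of \eqref{eq:scalar}, whatever the sign of $\lambda_j$.
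\end{remark}

\section{Conclusion}

The width-independent equation for linear SSL reflects the geometry of two orthonormal frames. One Gram matrix computation and an exchange of the layers establish it, for the trace loss and for any other smooth loss. The two accompanying theorems need only a moment bound and a scalar equation. As in the original work, the comparison with non-linear networks is proved only at initialisation and convergence only for $z=1$. We do not address the conjecture of \citet{Esser2023} that the comparison persists during training.

\section*{Appendix}

The proofs follow the order of the statements. The proof of the main result, Theorem~\ref{th:dynamics}, is independent of the other two.

\subsection*{Proof of Theorem~\ref{th:nonlinear}}

\begin{proof}
Let $r_1,\dots,r_h$ be the rows of $W_1$, and put $T=\big(\sum_i\norm{r_i}^4\big)^{1/2}$. Taylor's theorem gives $|\phi(s)-s|\le cs^2/2$. Since $W_2^\top$ is a contraction,
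\begin{equation}\label{eq:taylor}
\norm{u^\phi(x)-u(x)}\le\frac c2\Big(\sum_i\langle r_i,x\rangle^4\Big)^{1/2}\le\frac c2\norm{x}^2\,T.
\end{equation}
The matrix $W_1$ is distributed as the first $d$ columns of a uniform orthogonal matrix, each of whose rows is a uniform unit vector. So $r_i$ has the law of $g'/\norm g$, where $g$ is a standard Gaussian vector in $\R^h$ and $g'$ consists of its first $d$ coordinates. The direction of $g$ is independent of its length, and a $\chi^2_m$ variable has $k$-th moment $\prod_{j=0}^{k-1}(m+2j)$. Together with the convexity of $s\mapsto s^{k/2}$, this gives
\[
\E T^k\le h^{k/2}\,\E\norm{r_1}^{2k}
=h^{k/2}\,\frac{\E\norm{g'}^{2k}}{\E\norm{g}^{2k}}
=h^{k/2}\prod_{j=0}^{k-1}\frac{d+2j}{h+2j}
\le\Big(\frac{d+2k}{\sqrt h}\Big)^k.
\]
By Markov's inequality, $T\le e(d+2k)/\sqrt h$ with probability at least $1-e^{-k}$. On this event, \eqref{eq:taylor} yields \eqref{eq:nonlinear}. The local version holds on the same event, because $\langle r_i,x\rangle^2\le T\norm{x}^2\le\rho^2$ for the stated $x$.
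\end{proof}

\subsection*{Proof of Theorem~\ref{th:dynamics}}

\begin{proof}
Put $A=W_1V$ and $B=W_2$, so that $q=A^\top B$. Since $V$ is a constant orthogonal matrix, $AA^\top=W_1W_1^\top$ and $\nabla_A\loss=(\nabla_{W_1}\loss)V$, and the pair $(A,B)$ also satisfies \eqref{eq:constraints} and \eqref{eq:flow}.

The chain rule gives $\nabla_B\loss=AG$, and therefore
\[
A^\top\mathring B=-A^\top(I_h-BB^\top)A\,G=-(I_d-qq^\top)\,G.
\]
Exchanging the roles of $A$ and $B$ transposes $q$ and $G$, so the same identity gives $B^\top\mathring A=-(I_z-q^\top q)\,G^\top$. As $\mathring q=A^\top\mathring B+(B^\top\mathring A)^\top$, this proves \eqref{eq:general}. For $f(q)=\Tr(q^\top\Lambda q)$ we have $G=2\Lambda q$, which gives \eqref{eq:ssl}.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:convergence}}

\begin{proof}
Put $r=\norm q^2\le1$. In coordinates, \eqref{eq:scalar} is
\[
\mathring q_j=\big(2q^\top\Lambda q-2(2-r)\lambda_j\big)\,q_j.
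\]
The first term in the bracket does not depend on $j$. Hence $q(t)$ is a positive multiple of $e^{-\tau(t)\Lambda}q(0)$, where $\tau(t)=\int_0^t2(2-r(s))\,ds\ge2t$. It follows that $r>0$ at all times, that $q/\norm q\to w$, and that $m:=q^\top\Lambda q/r\to\mu$.

The squared length satisfies the logistic equation
\[
\mathring r=2q^\top\mathring q=-8m\,r(1-r).
\]
Thus $1-r(t)=(1-r(0))\exp\big(8\int_0^t m(s)r(s)\,ds\big)$. If $r(0)=1$, then $r\equiv1$ and $q\to w$. Otherwise $0<r<1$ at all times, and
\[
\frac{d}{dt}\log\frac r{1-r}=-8m\longrightarrow-8\mu.
\]
So $r\to0$ when $\mu>0$, and $r\to1$ when $\mu<0$. In the first case $q\to0$, and in the second $q\to w$.
\end{proof}

\end{document}
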